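\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\I}{\mathbf{I}}

\begin{document}

\title{The cost of time consistency in mean square estimation for a sublinear operator}
\author{Claude}
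\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum mean square estimator for a sublinear operator is translation
invariant but, in general, not time consistent. In this paper, we determine
how much accuracy is lost, in the worst case, when both properties are
required. For a proper operator which is continuous from above and a
filtration with $n$ periods, backward iteration of the estimator multiplies
the minimum mean square error by at most $(2^{n}-1)^{2}$. For every
$\varepsilon>0$, we construct a finite model in which every time consistent,
translation invariant rule loses a factor of at least
$(2^{n}-1)^{2}-\varepsilon$. No continuity, monotonicity or homogeneity of the
rule is assumed. The same lower bound holds for the $g$-expectation with
$g(z)=|z|$, given a long enough horizon and a suitable chain of finite
$\sigma$-algebras. If the operator is stable, the rules are also required to
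be local and positively homogeneous, and $n\geq2$, the optimal factor is
$(2-2^{1-n})^{2}$.
\end{abstract}

\section{Introduction}

Under a single probability measure, the conditional expectations along a
filtration $\cF_{0}\subset\dots\subset\cF_{n}$ have two properties at once.
Each of them minimizes the mean square error, and each can be computed from
the next one by the tower property. Hence nothing is lost when a random
variable is estimated by backward recursion.

For a sublinear operator $\rho=\sup_{P\in\cP}E_{P}$, these two properties lead
to different objects. The conditional coherent risk measures of Artzner et
al.\ \cite{ADEHK} with a stable set $\cP$ and the conditional $g$-expectations
of Peng \cite{Peng} keep the tower property, also called time consistency. Ji
and Sun \cite{JS} kept the optimality and studied the minimum mean square
estimator
\[
\rho(\xi|\cF_{t}):=\mathop{\mathrm{argmin}}_{\eta\in\bF_{t}}
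\rho[(\xi-\eta)^{2}],
\]
where $\bF_{t}$ is the space of bounded $\cF_{t}$-measurable functions. They
proved that it exists and is unique when $\rho$ is continuous from above and
proper, as we assume throughout. They also proved that it is translation
invariant, that is, it commutes with the addition of elements of $\bF_{t}$.
They pointed out that it is in general not time consistent, and showed by
examples that it differs from the two conditional nonlinear expectations
above. Ji, Kong and Sun extended the theory to unbounded variables \cite{JKS1}
and applied it to robust filtering \cite{JKS2}.

These results leave open whether time consistency can be recovered at a
moderate cost. One may look for some other time consistent, translation
invariant rule $(\cE_{t})$ such that
\begin{equation}
\rho[(\xi-\cE_{t}(\xi))^{2}]\leq R\,\min_{\eta\in\bF_{t}}\rho[(\xi-\eta)^{2}],
\quad\forall\xi\in\bF_{n},\ 0\leq t\leq n,\label{ratio}
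\end{equation}
with a moderate constant $R$. Our main result, Theorem \ref{thm-main}, is that
the best constant which can be guaranteed for all operators and all
filtrations with $n$ periods is exactly
\[
R=(2^{n}-1)^{2}.
\]
The upper bound comes from iterating the estimator of Ji and Sun and is
elementary. The content is the lower bound, which holds on a finite space and
for all time consistent, translation invariant rules, however irregular. The
exponential loss needs both requirements: translation invariance alone allows
$R=1$, and time consistency alone allows a constant independent of $n$
(Proposition \ref{prop-noTI}). The loss also occurs for the $g$-expectation in
\cite[Example 5.3]{JS}, if the horizon is long and the information is a
suitable chain of finite $\sigma$-algebras (Theorem \ref{thm-g}). In contrast,
if $\rho$ is stable along the filtration and $n\geq2$, an explicit rule
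achieves $R=(2-2^{1-n})^{2}<4$. This constant is optimal among rules which are
also local and positively homogeneous (Theorems \ref{thm-stable-upper} and
\ref{thm-stable-lower}).

We know of no earlier quantitative answer to this question. Composing one-step
maps is the usual way to obtain time consistency; see Cheridito and Kupper
\cite{CK}. The closest work in spirit is that of Iancu, Petrik and Subramanian
\cite{IPS}. They approximate the \emph{value} of a coherent risk measure by
compositions of coherent risk mappings, whereas we compare estimation errors
and allow maps which are neither convex nor monotone. For linear maps between
Banach spaces, Ostrovskii \cite{Ost} showed that a minimal projection need not
factor through a minimal projection onto an intermediate subspace. The
difficulty in our setting is that a nonlinear rule can encode information
about $\xi$ in $\cE_{t}(\xi)$ and use it in the remaining steps of the
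recursion. To rule this out, we adapt two ideas from communication complexity:
pointer jumping on a tree, as in Viola and Wigderson \cite{VW}, and round
elimination \cite{MNSW}. We also use graphs of polynomials of low degree as
nearly disjoint sets, as in Nisan and Wigderson \cite{NW}. No result of these
three papers is needed in the proofs.

Section 2 states the problem. Section 3 contains the matching upper and lower
bounds, and section 4 treats stable operators. In section 5, we examine the
assumptions on the rule and then turn to the $g$-expectation.

\section{Problem formulation}

\subsection{Preliminary}

Let $\bF$ be the space of bounded measurable functions on $(\Omega,\cF)$. We
use the terminology of \cite{JS}.

\begin{definition}
A sublinear operator is a map $\rho:\bF\rightarrow\mathbb{R}$ which is
monotone, constant preserving, sub-additive and positively homogeneous. It is
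continuous from above if $\xi_{k}\downarrow0$ implies
$\rho(\xi_{k})\downarrow0$. In this case the linear functionals dominated by
$\rho$ form a set $\cP$ of probability measures, and
$\rho=\max_{P\in\cP}E_{P}$. It is proper if all these measures are equivalent
to one probability measure $P_{0}$.
\end{definition}

From now on $\rho$ is continuous from above and proper, and functions which
agree $P_{0}$-a.s.\ are identified. Fix $n\geq1$ and $\sigma$-algebras
$\cF_{0}\subset\dots\subset\cF_{n}\subset\cF$. Write $|\xi|_{\infty}$ for the
essential supremum norm, and set
\[
\|\xi\|:=(\rho[\xi^{2}])^{1/2}=\sup_{P\in\cP}\|\xi\|_{L^{2}(P)},\qquad
d_{t}(\xi):=\inf_{\eta\in\bF_{t}}\|\xi-\eta\|.
\]
Then $\|\cdot\|$ is a norm, each $d_{t}$ is a seminorm, and
$d_{t+1}(\xi)\leq d_{t}(\xi)\leq\|\xi\|\leq|\xi|_{\infty}$.

\begin{theorem}
[{\cite[Theorem 3.6 and Proposition 5.1]{JS}}]\label{thm-JS} For each
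$\xi\in\bF$ there is a unique $\rho(\xi|\cF_{t})\in\bF_{t}$ with
$\|\xi-\rho(\xi|\cF_{t})\|=d_{t}(\xi)$. Moreover,
$\rho(\lambda\xi+\eta|\cF_{t})=\lambda\rho(\xi|\cF_{t})+\eta$ for
$\lambda\in\mathbb{R}$ and $\eta\in\bF_{t}$.
\end{theorem}

\subsection{Time consistent rules}

\begin{definition}
A rule is a family $\cE=(\cE_{t})_{0\leq t\leq n}$ of arbitrary maps
$\cE_{t}:\bF_{n}\rightarrow\bF_{t}$, where $\cE_{n}$ is the identity. We call it

(i) time consistent, if $\cE_{s}(\cE_{t}(\xi))=\cE_{s}(\xi)$ for $s\leq t$;

(ii) translation invariant, if $\cE_{t}(\xi+\eta)=\cE_{t}(\xi)+\eta$ for
$\eta\in\bF_{t}$;

(iii) local, if $\cE_{t}(\I_{A}\xi)=\I_{A}\cE_{t}(\xi)$ for $A\in\cF_{t}$;

(iv) positively homogeneous, if $\cE_{t}(\lambda\xi)=\lambda\cE_{t}(\xi)$ for
$\lambda\geq0$.

\noindent Its error ratio $R(\cE)$ is the least $R\geq0$ for which
(\ref{ratio}) holds, and is $\infty$ if there is no such $R$.
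\end{definition}

Any one-step maps $m_{t}:\bF_{t+1}\rightarrow\bF_{t}$ with $m_{t}(0)=0$ and
$m_{t}(\xi+\eta)=m_{t}(\xi)+\eta$ for $\eta\in\bF_{t}$ give a time consistent,
translation invariant rule
\begin{equation}
\cE_{t}=m_{t}\circ m_{t+1}\circ\dots\circ m_{n-1}.\label{compose}
\end{equation}
Indeed, each $m_{s}$ with $s\geq t$ commutes with translations by $\bF_{t}$
and is the identity on $\bF_{t}$.

\begin{problem}
\label{Problem} Determine
\[
R_{n}:=\sup\,\inf_{\cE}R(\cE),
\]
where the infimum is over all time consistent, translation invariant rules,
and the supremum is over all spaces $(\Omega,\cF)$, all filtrations
$(\cF_{t})_{0\leq t\leq n}$ and all proper sublinear operators which are
continuous from above.
\end{problem}

Locality is deliberately not required. We will see in Proposition
\ref{prop-local} that it can force an arbitrarily large ratio already for
$n=1$, where time consistency plays no role.

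\section{Upper and lower bounds}

In this section, we solve Problem \ref{Problem}.

\subsection{Upper bound}

Let $\cI$ be the rule (\ref{compose}) with $m_{t}=\rho(\cdot|\cF_{t})$.

\begin{theorem}
\label{thm-upper} For $\xi\in\bF_{n}$ and $0\leq t\leq n$, we have
$\|\xi-\cI_{t}(\xi)\|\leq(2^{n-t}-1)d_{t}(\xi)$. In particular,
$R(\cI)\leq(2^{n}-1)^{2}$.
\end{theorem}

\begin{proof}
Set $e_{t}:=\|\xi-\cI_{t}(\xi)\|$, so that $e_{n}=0$. For $t<n$,
\[
\|\cI_{t+1}(\xi)-\cI_{t}(\xi)\|=d_{t}(\cI_{t+1}(\xi))\leq e_{t+1}+d_{t}(\xi).
\]
Thus $e_{t}\leq2e_{t+1}+d_{t}(\xi)$. Since $d_{t+1}\leq d_{t}$, the result
follows by backward induction.
\end{proof}

\subsection{A finite model}

Let $q$ be a prime so large that
\begin{equation}
q\geq3^{n}+2,\qquad q\geq(2n+2)\log q,\qquad q>16n^{2}.\label{qlarge}
\end{equation}
For $1\leq t\leq n$, set $k_{t}:=2^{t-1}(n+3)$, and let $B_{t}$ be the set of
polynomials of degree less than $k_{t}$ over the field
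$\mathbb{Z}_{q}=\mathbb{Z}/q\mathbb{Z}$. Then $|B_{t}|=q^{k_{t}}$. Define
\[
B:=B_{1}\times\dots\times B_{n},\qquad\Omega_{q}:=\mathbb{Z}_{q}\times B,
\]
and denote the coordinates on $\Omega_{q}$ by $(x,f_{1},\dots,f_{n})$. The
filtration is
\[
\cF_{t}:=\sigma\big(x,\ f_{1}(x),\dots,f_{n}(x),\ f_{1},\dots,f_{t}\big).
\]
At time $0$ we see the values of $n$ polynomials at one point, and at time $t$
the $t$-th polynomial is revealed. Since
$n+1+k_{1}+\dots+k_{t-1}=k_{t}-2$,
\begin{equation}
\cF_{t-1}\text{ has at most }|B_{t}|/q^{2}\text{ atoms},\quad1\leq t\leq n.
\label{atoms}
\end{equation}
For $b\in B$, let $Q_{b}$ be the uniform distribution on
$\mathbb{Z}_{q}\times\{b\}$, with expectation $E_{b}$. Set
\[
\rho_{\ast}(\zeta):=\max_{b\in B}E_{b}[\zeta].
\]
This auxiliary operator is not proper. The operators in our theorems will be
proper perturbations of it.

We now define the random variables on which a rule will be tested. For
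$u\in B_{t}$, let
\[
H_{t,u}:=\I_{\{f_{t}(x)=u(x)\}}\in\bF_{0}.
\]
Define finite sets by $A_{0}:=\{-1,1\}$ and
$A_{t}:=(A_{t-1})^{B_{t}}\times B_{t}$. An element
$a=((a_{f})_{f\in B_{t}},u)$ of $A_{t}$ consists of a \emph{table} $(a_{f})$
and a \emph{pointer} $u$. To each $a\in A_{t}$ we attach a function $X_{a}$ on
$\Omega_{q}$, a sign $\nu(a)$ and a path
$b(a)\in B_{1}\times\dots\times B_{t}$. For $a\in A_{0}$, let $X_{a}\equiv a$
and $\nu(a)=a$, and let $b(a)$ be empty. For $t\geq1$, let
\begin{equation}
S_{a}:=\sum_{f\in B_{t}}\I_{\{f_{t}=f\}}X_{a_{f}},\qquad
X_{a}:=-S_{a}+2H_{t,u}X_{a_{u}},\label{test}
\end{equation}
and let $\nu(a):=\nu(a_{u})$ and $b(a):=(b(a_{u}),u)$.

The last term of (\ref{test}) belongs to $\bF_{t-1}$. A translation invariant
rule must pass it on unchanged, together with its factor $2$. The remaining
term $S_{a}$ does not depend on the pointer. The next lemma shows that the
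factors $2$ hardly increase the mean square of $X_{a}$.

\begin{lemma}
\label{lem-test} For $0\leq t\leq n$ and $a\in A_{t}$, we have:

i) $X_{a}\in\bF_{t}$ is integer valued and $|X_{a}|_{\infty}\leq3^{t}$;

ii) $X_{a}=\nu(a)$ on $\{(f_{1},\dots,f_{t})=b(a)\}$;

iii) $Q_{b}(|X_{a}|\neq1)\leq(k_{1}+\dots+k_{t})/q$ for every $b\in B$.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being clear. Assertion i) follows from
(\ref{test}). On $\{f_{t}=u\}$ we have $H_{t,u}=1$ and $S_{a}=X_{a_{u}}$, so
$X_{a}=X_{a_{u}}$. This gives ii), and also iii) when $b_{t}=u$. If
$b_{t}\neq u$, the polynomial $b_{t}-u$ has fewer than $k_{t}$ roots, so
$Q_{b}(H_{t,u}=1)\leq k_{t}/q$. Outside this event,
$X_{a}=-X_{a_{b_{t}}}$ $Q_{b}$-a.s., and iii) follows.
\end{proof}

\subsection{Lower bound}

Let $\cE$ be a time consistent, translation invariant rule on $\Omega_{q}$. In
order to count its possible outputs, we round them. Set
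\[
\tilde{\cE}_{t}(\zeta):=\frac{1}{q}\lfloor q\,\cE_{t}(\zeta)\rfloor,\qquad
T_{t}:=\tilde{\cE}_{0}\circ\tilde{\cE}_{1}\circ\dots\circ\tilde{\cE}_{t-1}
:\bF_{t}\rightarrow\bF_{0},
\]
where the integer part is taken pointwise and $T_{0}$ is the identity. Note that
\begin{equation}
\tilde{\cE}_{t}(\zeta+\eta)=\tilde{\cE}_{t}(\zeta)+\eta
\quad\text{for integer valued }\eta\in\bF_{t}.\label{roundedTI}
\end{equation}
The effect of the rounding can be reproduced exactly by a small change of the
input, so no continuity of $\cE$ is needed.

\begin{lemma}
\label{lem-round} For each $X\in\bF_{n}$, there exists $\xi\in\bF_{n}$ such
that $|\xi-X|_{\infty}\leq n/q$ and $\cE_{0}(\xi)=T_{n}(X)$.
\end{lemma}

\begin{proof}
Let $Y_{n}:=X$. For $t<n$, let $Y_{t}:=\tilde{\cE}_{t}(Y_{t+1})$ and
$r_{t}:=Y_{t}-\cE_{t}(Y_{t+1})$. Then $r_{t}\in\bF_{t}$ and
$|r_{t}|_{\infty}\leq1/q$. Set $\xi:=X+\sum_{s<n}r_{s}$. We claim that
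$\cE_{t}(\xi)=Y_{t}+\sum_{s<t}r_{s}$. This holds for $t=n$. If it holds for
$t+1$, then time consistency and translation invariance give
\[
\cE_{t}(\xi)=\cE_{t}\Big(Y_{t+1}+\sum_{s\leq t}r_{s}\Big)
=\cE_{t}(Y_{t+1})+\sum_{s\leq t}r_{s}=Y_{t}+\sum_{s<t}r_{s}.
\]
For $t=0$ we obtain $\cE_{0}(\xi)=Y_{0}=T_{n}(X)$.
\end{proof}

The next lemma is the main step. By (\ref{atoms}), a rounded element of
$\bF_{t-1}$ carries far fewer bits than a table has entries. It therefore
cannot help with the entry which the pointer selects.

\begin{lemma}
\label{lem-key} Suppose that
\begin{equation}
|\cE_{t}(\zeta)|_{\infty}\leq q\,|\zeta|_{\infty},
\quad\forall\zeta\in\bF_{n},\ 0\leq t\leq n.\label{growth}
\end{equation}
Then there exists $a\in A_{n}$ such that
$\nu(a)E_{b(a)}[T_{n}(X_{a})]\geq2^{n}$.
\end{lemma}

\begin{proof}
For $0\leq t\leq n$, let
\[
\bY_{t}:=\{y\in\bF_{t}\mid qy\text{ is integer valued and }
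|y|_{\infty}\leq q^{2(n-t)}\}.
\]
On each atom, such a function has at most $2q^{2n+1}+1\leq q^{2n+2}$ possible
values. By (\ref{atoms}) and (\ref{qlarge}),
\begin{equation}
|\bY_{t-1}|\leq\exp\big((2n+2)(\log q)|B_{t}|/q^{2}\big)\leq\exp(|B_{t}|/q),
\quad1\leq t\leq n.\label{count}
\end{equation}
For $c=(u_{t+1},\dots,u_{n})\in B_{t+1}\times\dots\times B_{n}$, set
\[
G_{c}:=\prod_{s=t+1}^{n}(2H_{s,u_{s}})\in\bF_{0}.
\]
Given $y\in\bY_{t}$, we call $a\in A_{t}$ \emph{hard for} $(y,c)$ if
\[
\nu(a)\,E_{(b(a),c)}\big[T_{t}(y+G_{c}X_{a})\big]\geq2^{n}.
\]
We prove by induction on $t$ that, for every pair $(y,c)$, a uniformly chosen
$a\in A_{t}$ is hard for $(y,c)$ with probability at least
\[
p_{t}:=\frac{1}{2}-\frac{2t}{\sqrt{q}}.
\]
By (\ref{qlarge}), $p_{n}>0$. The lemma is then the case where $t=n$, $y=0$
and $c$ is empty.

Let $t=0$. Since $G_{c}=2^{n}$ $Q_{c}$-a.s., a sign $a$ is hard if and only if
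$aE_{c}[y]\geq0$. At least one of the two signs has this property.

Now let $t\geq1$, assume the claim for $t-1$, and fix $(y,c)$. For
$a=((a_{f}),u)\in A_{t}$, set
\[
y^{\prime}:=\tilde{\cE}_{t-1}(y-G_{c}S_{a}).
\]
This function depends on the table but not on $u$. Since
$|G_{c}S_{a}|_{\infty}\leq3^{n}$, (\ref{growth}) and (\ref{qlarge}) give
\[
|y^{\prime}|_{\infty}\leq q\big(q^{2(n-t)}+3^{n}\big)+\frac{1}{q}
\leq(3^{n}+2)\,q^{2(n-t)+1}\leq q^{2(n-t+1)}.
\]
Thus $y^{\prime}\in\bY_{t-1}$. By (\ref{test}),
\[
y+G_{c}X_{a}=(y-G_{c}S_{a})+G_{(u,c)}X_{a_{u}},
\]
and the last term is an integer valued element of $\bF_{t-1}$. By
(\ref{roundedTI}),
\[
T_{t}(y+G_{c}X_{a})=T_{t-1}\big(y^{\prime}+G_{(u,c)}X_{a_{u}}\big).
\]
Since $\nu(a)=\nu(a_{u})$ and $(b(a),c)=(b(a_{u}),u,c)$, it follows that
\begin{equation}
a\text{ is hard for }(y,c)\iff a_{u}\text{ is hard for }(y^{\prime},(u,c)).
\label{reduce}
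\end{equation}

The function $y^{\prime}$ may depend on $a_{u}$, so we treat all its possible
values together. When $a$ is uniform, the entries $a_{f}$ and the pointer $u$
are independent and uniform. For a fixed $z\in\bY_{t-1}$, let
\[
\phi(z):=\frac{1}{|B_{t}|}\,
\big|\{f\in B_{t}\mid a_{f}\text{ is hard for }(z,(f,c))\}\big|.
\]
This is an average of $|B_{t}|$ independent indicators, each with mean at
least $p_{t-1}$ by the induction hypothesis. By Hoeffding's inequality
(Theorem \ref{thm-Hoeffding}) and (\ref{count}),
\[
\Pr\Big(\min_{z\in\bY_{t-1}}\phi(z)<p_{t-1}-q^{-1/2}\Big)
\leq|\bY_{t-1}|\,e^{-2|B_{t}|/q}\leq e^{-|B_{t}|/q}\leq q^{-1/2}.
\]
Given the table, $y^{\prime}$ is fixed and $u$ is uniform. By (\ref{reduce}),
the conditional probability that $a$ is hard equals $\phi(y^{\prime})$. Hence
$a$ is hard with probability at least
\[
(1-q^{-1/2})(p_{t-1}-q^{-1/2})\geq p_{t-1}-2q^{-1/2}=p_{t},
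\]
which finishes the induction.
\end{proof}

\begin{proposition}
\label{prop-model} For $n\geq1$ and $\varepsilon>0$, every sufficiently large
prime $q$ has the following property. If a proper sublinear operator $\rho$ on
$\Omega_{q}$ satisfies
\begin{equation}
\Big(1-\frac{1}{q}\Big)\rho_{\ast}(\zeta)\leq\rho(\zeta)
\leq\Big(1+\frac{1}{q}\Big)\rho_{\ast}(\zeta),\quad\forall\zeta\geq0,
\label{compare}
\end{equation}
then $R(\cE)\geq(2^{n}-1)^{2}-\varepsilon$ for every time consistent,
translation invariant rule $\cE$.
\end{proposition}

\begin{proof}
We may assume that $R(\cE)\leq4^{n}$. Each point of $\Omega_{q}$ has mass
$1/q$ under some $Q_{b}$, so (\ref{compare}) gives
$|\zeta|_{\infty}\leq\sqrt{2q}\,\|\zeta\|$ for all $\zeta$. Since
$d_{t}(\zeta)\leq|\zeta|_{\infty}$,
\[
|\cE_{t}(\zeta)|_{\infty}\leq|\zeta|_{\infty}
+\sqrt{2q}\,\|\zeta-\cE_{t}(\zeta)\|
\leq\big(1+2^{n}\sqrt{2q}\big)|\zeta|_{\infty}.
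\]
Thus (\ref{growth}) holds once $q$ is large in terms of $n$.

Take $a$ from Lemma \ref{lem-key}, and take $\xi$ from Lemma \ref{lem-round}
with $X=X_{a}$. By Lemma \ref{lem-test} ii), $X_{a}=\nu(a)$ $Q_{b(a)}$-a.s.
Therefore
\[
\nu(a)E_{b(a)}[\cE_{0}(\xi)-\xi]\geq2^{n}-1-\frac{n}{q}.
\]
By Jensen's inequality and (\ref{compare}),
\begin{equation}
\|\xi-\cE_{0}(\xi)\|\geq\Big(1-\frac{1}{q}\Big)^{1/2}
\Big(2^{n}-1-\frac{n}{q}\Big).\label{num}
\end{equation}
On the other hand, let $k:=k_{1}+\dots+k_{n}$. By Lemma \ref{lem-test} i) and
iii), $\rho_{\ast}(X_{a}^{2})\leq1+9^{n}k/q$. Hence
\begin{equation}
d_{0}(\xi)\leq\|\xi\|\leq\Big(1+\frac{1}{q}\Big)^{1/2}
\Big(1+\frac{9^{n}k}{q}\Big)^{1/2}+\frac{n}{q}.\label{den}
\end{equation}
The right sides of (\ref{num}) and (\ref{den}) depend only on $n$ and $q$. As
$q\rightarrow\infty$, they tend to $2^{n}-1$ and $1$ respectively.
\end{proof}

\begin{theorem}
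\label{thm-main} For every $n\geq1$ and $\varepsilon>0$, there exist a finite
space, a filtration $(\cF_{t})_{0\leq t\leq n}$ and a proper sublinear
operator, continuous from above, such that every time consistent, translation
invariant rule $\cE$ satisfies $R(\cE)\geq(2^{n}-1)^{2}-\varepsilon$.
Consequently,
\[
R_{n}=(2^{n}-1)^{2}.
\]
\end{theorem}

\begin{proof}
Let $P_{0}$ be the uniform distribution on $\Omega_{q}$, and set
\[
\rho:=\Big(1-\frac{1}{q}\Big)\rho_{\ast}+\frac{1}{q}E_{P_{0}}.
\]
Since $P_{0}$ is the average of the $Q_{b}$, (\ref{compare}) holds. Continuity
from above is automatic on a finite space. If $P$ is dominated by $\rho$, then
$P(\{\omega\})\geq-\rho(-\I_{\{\omega\}})\geq P_{0}(\{\omega\})/q$ for every
$\omega$, so $\rho$ is proper. Now apply Proposition \ref{prop-model} and
Theorem \ref{thm-upper}.
\end{proof}

\begin{remark}
The $\sigma$-algebra $\cF_{0}$ of the model is not trivial. Placing the
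trivial $\sigma$-algebra in front of the filtration adds one period. Thus, if
Problem \ref{Problem} is restricted to trivial $\cF_{0}$, its value is still
at least $(2^{n-1}-1)^{2}$. The model has $q^{1+(2^{n}-1)(n+3)}$ points, and
we have not tried to reduce this number.
\end{remark}

\section{Bounds for stable operators}

In this section, we show that stability removes the exponential loss. Denote
the upper and lower conditional expectations by
\[
\overline{\rho}_{t}(\xi):=\mathop{\mathrm{ess\,sup}}_{P\in\cP}E_{P}[\xi|\cF_{t}],
\qquad\underline{\rho}_{t}(\xi):=-\overline{\rho}_{t}(-\xi).
\]
Stability of $\cP$ under pasting corresponds to recursivity of these maps; see
\cite{ADEHK} and \cite[Appendix B]{JS}. We only use the recursivity, and take
it as the definition.

\begin{definition}
We call $\rho$ stable along $(\cF_{t})$ if
$\rho\circ\overline{\rho}_{t}=\rho$ and
$\overline{\rho}_{s}\circ\overline{\rho}_{t}=\overline{\rho}_{s}$ on $\bF_{n}$
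for all $0\leq s\leq t\leq n$.
\end{definition}

\subsection{The midpoint rule}

Let $\cM$ be the rule (\ref{compose}) with
$m_{t}=\frac{1}{2}(\overline{\rho}_{t}+\underline{\rho}_{t})$. Recursions of
this form are known from tug-of-war games \cite{PSSW} and dynamic
$\alpha$-maxmin utility \cite{BLR}. The rule $\cM$ is time consistent,
translation invariant, local and monotone, and
$\cM_{t}(\lambda\xi)=\lambda\cM_{t}(\xi)$ for all real $\lambda$.

\begin{lemma}
\label{lem-mid} If $\rho$ is stable, then for $\xi\in\bF_{n}$ and
$0\leq t\leq n$,
\[
\cM_{t}(\xi)\leq(1-2^{t-n})\overline{\rho}_{t}(\xi)
+2^{t-n}\underline{\rho}_{t}(\xi).
\]
\end{lemma}

\begin{proof}
For $t=n$, both sides equal $\xi$. Assume the inequality for $t+1$, and put
$\lambda:=2^{t+1-n}$. Then $\cM_{t+1}(\xi)\leq\overline{\rho}_{t+1}(\xi)$, so
stability gives
\[
\overline{\rho}_{t}(\cM_{t+1}(\xi))\leq\overline{\rho}_{t}(\xi).
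\]
By sub-additivity,
$\underline{\rho}_{t}(X+Y)\leq\overline{\rho}_{t}(X)+\underline{\rho}_{t}(Y)$
for all $X$ and $Y$. With the induction hypothesis and stability, this gives
\[
\underline{\rho}_{t}(\cM_{t+1}(\xi))
\leq(1-\lambda)\overline{\rho}_{t}(\xi)+\lambda\underline{\rho}_{t}(\xi).
\]
The average of these two inequalities is the assertion for $t$.
\end{proof}

\begin{theorem}
\label{thm-stable-upper} If $n\geq2$ and $\rho$ is stable along $(\cF_{t})$,
then $R(\cM)\leq(2-2^{1-n})^{2}$.
\end{theorem}

\begin{proof}
Fix $t<n$ and $\xi\in\bF_{n}$. Set
\[
\lambda:=2^{t-n},\quad c:=\cM_{t}(\xi),\quad L:=\underline{\rho}_{t}(\xi),
\quad S:=(\overline{\rho}_{t}(\xi^{2}))^{1/2}.
\]
We claim that
\begin{equation}
\overline{\rho}_{t}[(\xi-c)^{2}]\leq(2-2^{1-n})^{2}S^{2}.\label{cond}
\end{equation}
Since $\cM_{t}$ is odd, it suffices to prove this on $\{c\geq0\}$. There,
\[
\overline{\rho}_{t}[(\xi-c)^{2}]\leq S^{2}-2cL+c^{2}.
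\]
By Jensen's inequality and Lemma \ref{lem-mid}, $|L|\leq S$ and
$c\leq(1-\lambda)S+\lambda L$. The rest of the proof of (\ref{cond}) is
pointwise. If $S=0$, then $c=0$. Otherwise we may normalize $S=1$.

If $c\leq1-2\lambda$, then $1-2cL+c^{2}\leq(1+c)^{2}\leq(2-2\lambda)^{2}$. If
$c\geq1-2\lambda$, we use $-L\leq(1-\lambda-c)/\lambda$ to get
\[
1-2cL+c^{2}\leq\psi(c):=1+c^{2}+\frac{2c(1-\lambda-c)}{\lambda}.
\]
The function $\psi$ is a concave quadratic with its maximum at
$(1-\lambda)/(2-\lambda)<1/2$. For $\lambda\leq1/4$ we have
$1-2\lambda\geq1/2$, and so $\psi(c)\leq\psi(1-2\lambda)=(2-2\lambda)^{2}$.
For $\lambda=1/2$ we have $\psi(c)\leq\psi(1/3)=4/3$. Since
$\lambda\geq2^{-n}$ and $n\geq2$, all these bounds are at most
$(2-2^{1-n})^{2}$. This proves (\ref{cond}).

Applying $\rho$ to (\ref{cond}) gives
$\|\xi-\cM_{t}(\xi)\|\leq(2-2^{1-n})\|\xi\|$. The left side does not change
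when $\xi$ is replaced by $\xi-\eta$ with $\eta\in\bF_{t}$. Taking the infimum
over $\eta$ gives the result.
\end{proof}

\subsection{Optimality among local rules}

\begin{theorem}
\label{thm-stable-lower} For every $n\geq1$ and $\varepsilon>0$, there exists
a proper, stable sublinear operator on $\{0,1\}^{n}$, with its coordinate
filtration, such that
\[
R(\cE)\geq(2-2^{1-n})^{2}-\varepsilon
\]
for every time consistent, translation invariant, local and positively
homogeneous rule $\cE$.
\end{theorem}

\begin{proof}
Fix $0<\delta<1/2$. Let $\cP$ consist of all laws whose one-step transition
probabilities lie in $[\delta,1-\delta]$. This set is convex and closed, and
its elements have full support. The transition probabilities can be chosen
separately at each node, so $\rho:=\max_{P\in\cP}E_{P}$ is stable. Each point
has mass $(1-\delta)^{n}$ under some $P\in\cP$, and hence
$\|\zeta\|^{2}\geq(1-\delta)^{n}|\zeta|_{\infty}^{2}$. Moreover,
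$d_{t}(\pm\I_{A})\leq1/2$ for every event $A$. As $\delta$ is arbitrary, it
suffices to find $t$ and $\xi=\pm\I_{A}$ such that
\begin{equation}
|\xi-\cE_{t}(\xi)|_{\infty}\geq1-2^{-n}.\label{goal}
\end{equation}

Let $w$ be an atom of $\cF_{t+1}$, let $v$ be the atom of $\cF_{t}$ containing
it, and let $\bar{w}:=v\setminus w$. By locality,
$\cE_{t}(\I_{w})=\theta_{w}\I_{v}$ for some number $\theta_{w}$. By
translation invariance,
\[
\cE_{t}(-\I_{w})=\cE_{t}(\I_{\bar{w}}-\I_{v})=-(1-\theta_{\bar{w}})\I_{v}.
\]
If some $\theta_{w}$ is not in $(0,1)$, then $\xi=\I_{w}$ satisfies
(\ref{goal}). Otherwise, time consistency and positive homogeneity give
\[
\cE_{0}(\I_{\{\omega\}})=\prod_{w\ni\omega}\theta_{w},\qquad
-\cE_{0}(-\I_{\{\omega\}})=\prod_{w\ni\omega}(1-\theta_{\bar{w}}),
\]
where $w$ runs over the atoms of $\cF_{1},\dots,\cF_{n}$. As $\omega$ varies,
these are $2^{n+1}$ positive numbers. Since $|w|=|\bar{w}|$ and
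$\sum_{w}|w|=n2^{n}$, their product is
\[
\prod_{w}\big(\theta_{w}(1-\theta_{w})\big)^{|w|}\leq4^{-n2^{n}}.
\]
So one of them is at most $2^{-n}$, and the corresponding
$\xi=\pm\I_{\{\omega\}}$ satisfies (\ref{goal}) with $t=0$.
\end{proof}

\begin{remark}
Unlike Theorem \ref{thm-main}, this lower bound uses locality and positive
homogeneity. We do not determine the optimal constant for stable operators
without these two assumptions.
\end{remark}

\section{Role of the assumptions and the $g$-expectation}

We first show that time consistency alone costs only a bounded factor.

\begin{proposition}
\label{prop-noTI} For every $n$, every filtration $(\cF_{t})_{0\leq t\leq n}$
and every proper $\rho$ which is continuous from above, there exists a time
consistent rule $\cE$ with $R(\cE)\leq75^{2}$.
\end{proposition}

\begin{proof}
For $\eta\in\bF_{n}$, let $\tau(\eta)$ be the least $t$ with
$\eta\in\bF_{t}$. If $\tau(\eta)\geq1$, set
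$r(\eta):=d_{\tau(\eta)-1}(\eta)$, which is positive by Theorem \ref{thm-JS}.
For such an $\eta$ we define a successor $p(\eta)$ as follows.

Let $s<\tau(\eta)$ be the least index with $d_{s}(\eta)\leq5r(\eta)$, and let
$z:=\rho(\eta|\cF_{s})$. If $s=0$, put $p(\eta):=z$. If $s>0$, then
$\bF_{s}\neq\bF_{s-1}$. Normalizing $\zeta-\rho(\zeta|\cF_{s-1})$ for some
$\zeta\in\bF_{s}\setminus\bF_{s-1}$, we obtain $e\in\bF_{s}$ with
$\|e\|=d_{s-1}(e)=1$. At one of the two points $z\pm5r(\eta)e$, the seminorm
$d_{s-1}$ is at least $5r(\eta)$. Let $p(\eta)$ be such a point. In both cases
$\tau(p(\eta))=s$, and
\begin{equation}
\|p(\eta)-\eta\|\leq10r(\eta),\qquad
d_{t}(\eta)>5r(\eta)\ \text{ for }t<\tau(p(\eta)).\label{succ}
\end{equation}
If $s>0$, we also have $r(p(\eta))\geq5r(\eta)$.

For $\xi\in\bF_{n}$, set $\eta_{0}:=\xi$ and $\eta_{i+1}:=p(\eta_{i})$ until
$\bF_{0}$ is reached. Let $\cE_{t}(\xi)$ be the first term $\eta_{j}$ which
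lies in $\bF_{t}$. This rule is time consistent. To bound its error, we may
assume $j\geq1$. Write $r_{i}:=r(\eta_{i})$ and $D:=d_{t}(\xi)$. Since the
$r_{i}$ grow at least by the factor $5$,
\begin{equation}
\|\xi-\eta_{i+1}\|\leq10(r_{0}+\dots+r_{i})\leq\tfrac{25}{2}r_{i},
\quad i<j.\label{geom}
\end{equation}
As $\eta_{j-1}\notin\bF_{t}$, we have $r_{j-1}\leq d_{t}(\eta_{j-1})$. For
$j=1$, this says $r_{0}\leq D$. For $j\geq2$, (\ref{geom}) gives
$\|\xi-\eta_{j-2}\|\leq\frac{5}{2}r_{j-2}$, and (\ref{succ}) gives
$d_{t}(\eta_{j-2})>5r_{j-2}$. Thus $D\geq\frac{5}{2}r_{j-2}$, and
\[
r_{j-1}\leq D+\|\xi-\eta_{j-1}\|\leq D+\tfrac{25}{2}r_{j-2}\leq6D.
\]
In either case, $\|\xi-\eta_{j}\|\leq75D$ by (\ref{geom}).
\end{proof}

Linear conditional expectations, conditional coherent risk measures and
conditional $g$-expectations are all local. The next result shows that
locality by itself excludes any universal bound.

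\begin{proposition}
\label{prop-local} For every $N\geq1$, there exists a finite model with $n=1$
and a proper sublinear operator in which every local rule has
$R(\cE)\geq N/8$.
\end{proposition}

\begin{proof}
Let $\Omega=\{1,\dots,N\}^{2}\times\{0,1\}$, with coordinates $(i,j,\ell)$.
Let $\cF_{0}=\sigma(i,j)$, and let $\cF_{1}$ contain all subsets. For
$1\leq k\leq N$, let $P_{k}$ be uniform on $\{i=k,\ \ell=0\}$ and let
$P_{k}^{\prime}$ be uniform on $\{j=k,\ \ell=1\}$. The average of these $2N$
measures is the uniform distribution $P_{0}$. Define the proper operator
\[
\rho(\zeta):=\tfrac{1}{2}\max_{1\leq k\leq N}
\max\{E_{P_{k}}[\zeta],E_{P_{k}^{\prime}}[\zeta]\}
+\tfrac{1}{2}E_{P_{0}}[\zeta].
\]
Set $\xi_{k}:=\ell\,\I_{\{i=k\}}$ and
$\xi_{k}^{\prime}:=1-(1-\ell)\I_{\{j=k\}}$. Then $\|\xi_{k}\|^{2}\leq1/N$ and
$\|\xi_{k}^{\prime}-1\|^{2}\leq1/N$. So each of these $2N$ variables satisfies
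$d_{0}^{2}\leq1/N$.

Let $\theta:=\cE_{0}(\ell)$. By locality,
$\xi_{k}-\cE_{0}(\xi_{k})=\ell-\theta$ on $\{i=k\}$, and
$\xi_{k}^{\prime}-\cE_{0}(\xi_{k}^{\prime})=\ell-\theta$ on $\{j=k\}$. Under
$P_{0}$, $\ell$ is a fair coin independent of $\cF_{0}$, so
$E_{P_{0}}[(\ell-\theta)^{2}]\geq1/4$. The same inequality then holds under
one of the $2N$ measures. The corresponding variable $\xi$ satisfies
$\|\xi-\cE_{0}(\xi)\|^{2}\geq1/8$.
\end{proof}

Finally, we show that the lower bound of section 3 is met by a standard
operator. Let $W$ be a one-dimensional Brownian motion on $[0,T]$ under
$P_{0}$, with augmented filtration $(\cW_{s})$. For a progressively measurable
$\mu$ with $|\mu|\leq1$, let $P^{\mu}$ be the Girsanov measure under which $W$
has drift $\mu$. As recalled in \cite[Example 5.3]{JS}, the $g$-expectation
with $g(z)=|z|$ is
\[
\rho^{T}(\xi)=\sup_{|\mu|\leq1}E_{P^{\mu}}[\xi].
\]
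It is continuous from above and proper by Lemma \ref{lem-Girsanov}. It is
stable along any finite subfamily of $(\cW_{s})$, so Theorem
\ref{thm-stable-upper} gives a ratio below $4$ there. This changes under
partial information.

\begin{theorem}
\label{thm-g} Let $n\geq1$ and $\varepsilon>0$. For every sufficiently large
$T$, there exist finite $\sigma$-algebras
$\cF_{0}\subset\dots\subset\cF_{n}\subset\cW_{T}$ such that, for the operator
$\rho^{T}$, every time consistent, translation invariant rule satisfies
$R(\cE)\geq(2^{n}-1)^{2}-\varepsilon$.
\end{theorem}

\begin{proof}
Take $q$ as in Proposition \ref{prop-model}. Fix an integer $m$ and a
surjection $\pi:\{-1,1\}^{m}\rightarrow B$. For $0<h<T$, divide $[0,T-h]$ into
$m$ intervals of length $\Delta:=(T-h)/m$. Let $\beta\in B$ be the image under
$\pi$ of the signs of the increments of $W$ over these intervals. Let
$\chi\in\mathbb{Z}_{q}$ be a function of $W_{T}-W_{T-h}$ which is uniformly
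distributed under $P_{0}$. Then $Z:=(\chi,\beta)$ takes every value in
$\Omega_{q}$ with positive probability.

Pull back the filtration of $\Omega_{q}$ by $Z$. Rules for the resulting
filtration correspond to rules on $\Omega_{q}$, with the same error ratio for
the proper operator $\rho(\zeta):=\rho^{T}(\zeta(Z))$. It remains to verify
(\ref{compare}).

Let $\zeta\geq0$ with $|\zeta|_{\infty}=1$, and put
$\Psi(b):=E_{b}[\zeta]$. Under $P_{0}$, $\chi$ is independent of $\cW_{T-h}$,
so $E_{P_{0}}[\zeta(Z)|\cW_{T-h}]=\Psi(\beta)$. By Lemma \ref{lem-Girsanov},
\[
\big|E_{P^{\mu}}[\zeta(Z)]-E_{P^{\mu}}[\Psi(\beta)]\big|\leq\sqrt{e^{h}-1}
\]
for every $\mu$. We have $\Psi(\beta)\leq\rho_{\ast}(\zeta)$. Conversely, take
$b$ with $\Psi(b)=\rho_{\ast}(\zeta)$ and a sign pattern in $\pi^{-1}(b)$. Let
$\mu$ equal these signs on the $m$ intervals and $0$ afterwards. Under
$P^{\mu}$, each increment has the wrong sign with probability at most
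$e^{-\Delta/2}$, so $P^{\mu}(\beta\neq b)\leq me^{-\Delta/2}$. It follows that
\[
|\rho(\zeta)-\rho_{\ast}(\zeta)|\leq\sqrt{e^{h}-1}+me^{-\Delta/2}.
\]
For $h$ small and then all large $T$, the right side is at most $q^{-2}$.
Since $\rho_{\ast}(\zeta)\geq1/q$, this proves (\ref{compare}).
\end{proof}

\appendix

\section{Two standard results}

\begin{theorem}
[{Hoeffding \cite{Hoe}}]\label{thm-Hoeffding} If $J_{1},\dots,J_{N}$ are
independent random variables with values in $[0,1]$, then for $\delta>0$,
\[
\Pr\Big(\frac{1}{N}\sum_{i=1}^{N}(J_{i}-E[J_{i}])\leq-\delta\Big)
\leq e^{-2N\delta^{2}}.
\]
\end{theorem}

\begin{lemma}
\label{lem-Girsanov} The operator $\rho^{T}$ of section 5 is continuous from
above and proper. For $|\mu|\leq1$, $0\leq s\leq T$ and
$|\xi|_{\infty}\leq1$,
\[
\big|E_{P^{\mu}}[\xi|\cW_{s}]-E_{P_{0}}[\xi|\cW_{s}]\big|\leq\sqrt{e^{T-s}-1}.
\]
\end{lemma}

\begin{proof}
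Let $D_{s}:=\exp(\int_{s}^{T}\mu\,dW-\frac{1}{2}\int_{s}^{T}\mu^{2}dr)$. Both
$D_{s}^{2}$ and $D_{s}^{-1}$ are stochastic exponentials of bounded integrands
multiplied by $\exp(\int_{s}^{T}\mu^{2}dr)$. Their conditional means given
$\cW_{s}$ under $P_{0}$ are therefore at most $e^{T-s}$, while that of $D_{s}$
is $1$. The displayed estimate follows from
$E_{P^{\mu}}[\xi|\cW_{s}]=E_{P_{0}}[D_{s}\xi|\cW_{s}]$ and the Cauchy--Schwarz
inequality. The same inequality with $s=0$ gives
\[
\rho^{T}(\xi)\leq e^{T/2}\|\xi\|_{L^{2}(P_{0})},\qquad
-\rho^{T}(-\I_{A})=\inf_{\mu}P^{\mu}(A)\geq e^{-T}P_{0}(A)^{2}.
\]
Hence $\rho^{T}$ is continuous from above, and every measure dominated by it
is equivalent to $P_{0}$.
\end{proof}

\end{document}
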